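# Transfer with Unknown Model Features: Many Tasks for the Price of One

Claude

*Autonomous unpublished manuscript*

## Abstract

Tasks with different rewards and dynamics may still agree on which states are behaviourally equivalent. This paper determines how much an agent can gain from that agreement alone. Suppose that $T$ MDPs on $S$ states share an unknown Model-Reduction with $K$ clusters. We show that $\tilde O(S+T)$ samples suffice to act near-optimally in all but a small fraction of them, up to a polynomial in $K$, the number of actions, the horizon and the accuracy. Solving the tasks separately costs order $ST$, and order $S+T$ is necessary. The tasks may be chosen adversarially, with no diversity, separation, reachability or low-rank assumption. The agent uses a simulator only at states it has already seen in the current task, and it needs no simulator when the reduced models are deterministic. The guarantee concerns samples; the algorithm is not computationally efficient.

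---

An agent that faces a sequence of Reinforcement Learning (RL) tasks should not have to explore each one from the beginning. Successor Features (Barreto et al., 2017) allow knowledge to be reused when the dynamics stay fixed. Lehnert and Littman (2018) proposed a weaker link between tasks. Their *Model Features* record only which states are behaviourally equivalent, so rewards and transitions may both change. They supported this proposal with experiments in which the features were computed from a fully specified MDP.

If the equivalence is given, the cost of a task does not depend on the number of states (Dong et al., 2019). The difficulty is to discover it. Each task may expose only part of the state space, and two states that look alike in many tasks may differ in the next. For example, let every task be a large tree with one rewarding leaf, and let the trees overlap. An agent that merges one node of the rewarding path with the unrewarding nodes never sees the reward, so it never sees evidence of its error.

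This paper shows that discovering the equivalence nevertheless costs about as much as solving a single task without it (Section 1). We construct a planner that trades samples per task against the number of corrections it needs (Section 2). Planners with increasing budgets then check one another at random (Section 3). A lower bound shows that the dependence on the numbers of states and tasks is optimal up to logarithms (Section 4).

## 1 Model Reductions

A task is a finite MDP $M=\langle\mathcal S,\mathcal A,p,r,\gamma\rangle$ with $S=|\mathcal S|$, $A=|\mathcal A|$ and $\gamma\in[0,1]$. Rewards lie in $[0,1]$ and have mean $r(s,a)$. For $h\le H$, the optimal $h$-step action-values are given by $Q_0=0$ and

$$Q_h(s,a)=r(s,a)+\gamma\sum_{s'}p(s,a,s')\max_{a'}Q_{h-1}(s',a').$$

Discounted infinite-horizon tasks are covered by choosing $H$ so that $\gamma^H/(1-\gamma)$ is small.

**Definition 1 (Model-Reduction; Dean et al., 1997; Givan et al., 2003).** Let $\phi:\mathcal S\to\{1,\dots,K\}$, and call its nonempty level sets *clusters*. The map $\phi$ is an *$\eta$-Model-Reduction* of $M$ if, for all $s,\tilde s$ in a common cluster and all actions $a$,

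$$|r(s,a)-r(\tilde s,a)|\le\eta
\quad\text{and}\quad
\sum_{\text{clusters }C}\big|p(s,a,C)-p(\tilde s,a,C)\big|\le\eta .$$

For $\eta=0$, the states of a cluster are bisimilar. The definition does not restrict how probability is distributed inside a cluster.

### 1.1 Sequences of Tasks

**Definition 2 (Transfer Protocol).** An unknown map $\phi$ is fixed. Tasks $M_1,\dots,M_T$ arrive one at a time, and $\phi$ is an $\eta$-Model-Reduction of each. During a task:

1. The environment poses finitely many queries $(s,h)$, one at a time. The agent answers each with an estimate of $Q_h(s,\cdot)$.
2. At any time before the next task, the agent may call a simulator with any action at any state that has appeared *in the current task*, as a query or as a simulator output. The call returns an independent sample of the reward and next state.

A task is *solved* if all its answers are accurate to within $\varepsilon$ for every action. Tasks and queries may depend on the entire past.

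The queries can be the states that the agent visits while acting. In a solved task, every greedy action is then within $2\varepsilon$ of optimal, however many episodes are played.

Prior knowledge is expressed by a known family $\mathcal C$ of subsets of $\mathcal S$ that contains every cluster. An agent with no prior knowledge uses the family of all subsets.

**Definition 3 (Open States).** A state $s$ is *open* for a set $N\subseteq\mathcal S$ if some $C\in\mathcal C$ contains $s$ and is disjoint from $N$. The dimension $D$ of $\mathcal C$ is the greatest length of a sequence in which every state is open for the set of its predecessors.

This is a one-sided form of the eluder dimension (Russo and Van Roy, 2013). The states of such a sequence are distinct, and so are the sets witnessing them. Hence $D\le\min\{S,|\mathcal C|\}$.

**Theorem 1 (Transfer).** *Let $\varepsilon,\delta\in(0,1)$ and $\ell=\lceil\log_2(D+1)\rceil$, and suppose that $\eta\le\varepsilon\delta/(192\,\ell KAH^3)$. There is an agent that, for every task sequence as in Definition 2, leaves at most $\delta T$ tasks unsolved in expectation and makes*

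$$\tilde O\!\left(\Big(T+\frac{KD}{\delta}\Big)\frac{K^3A^3H^9}{\varepsilon^3\delta^2}\right)\tag{1}$$

*simulator calls in expectation, over all tasks together. If $\eta=0$ and all transitions and rewards are deterministic, then $\tilde O\big((T+KD/\delta)KAH^3/\varepsilon\big)$ calls suffice.*

Here $\tilde O$ hides powers of $\log(2DKAH/(\varepsilon\delta))$. The term $T$ is needed even when $\phi$ is known. The term with $D\le S$ is the cost of not knowing $\phi$, and it is paid only once.

**Corollary 1 (No Simulator).** *Suppose that $\eta=0$, that the start states of each task lie in one cluster, and that in each task the next cluster is determined by the current cluster and action. Then an agent that only plays episodes of length $H$ can output an action sequence for each task, such that in expectation all but $\delta T$ of these sequences are $2H\varepsilon$-optimal. The expected number of episodes is bounded by (1).*

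Corollary 1 allows noisy rewards and arbitrary randomness inside clusters. All proofs are given in Appendix A.

## 2 Connection to Prediction with Abstentions

Fix the parameters

$$\tau=\frac{\varepsilon}{2H},\qquad \theta=\frac1{12K\ell},\qquad \rho=\frac{\delta}{6\ell},\qquad \mu=\frac{\rho}{4KAH}.$$

We first replace action-values by discrete labels that are exactly constant on clusters. At the start of a task, the agent draws independent uniform offsets $u_1,\dots,u_H\in[0,1)$. Define

$$\mathrm{rd}_h(z)=\tau\lfloor z/\tau+u_h\rfloor,\qquad \mathcal Y_h=\{0,\tau,2\tau,\dots\}\cap[0,2h].$$

The function $\mathrm{rd}_h$ changes its argument by at most $\tau$ and maps $[0,2h-1]$ into $\mathcal Y_h$.

For the analysis, choose a state $s_C$ in each cluster $C$. Set $f(\cdot,0,\cdot)=0$, and for $s\in C$ define

$$Z_h(C,a)=r(s_C,a)+\gamma\sum_{s'}p(s_C,a,s')\max_{a'}f(s',h-1,a'),\qquad
f(s,h,a)=\mathrm{rd}_h\big(Z_h(C,a)\big).\tag{2}$$

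We call $f(s,h,a)\in\mathcal Y_h$ the *right label* of the *item* $(s,h,a)$. Right labels are within $\varepsilon$ of the optimal action-values (Lemma 1). A planner can either predict a label for free, or abstain and measure it with the simulator.

### 2.1 A Planner with a Budget

A planner has an integer budget $L\ge1$ and keeps a *pool* across tasks. The pool is a finite list of weighted *entries*. Each entry is a set $N\subseteq\mathcal S$, read as the hypothesis that some cluster avoids $N$. Initially the pool contains only $\emptyset$, with weight one.

A *guess* is a triple $g=(h,a,v)$ with $v\in\mathcal Y_h$. It proposes that this cluster has label $v$ for $(h,a)$ in the current task. The number of guesses is $G\le5AH^3/\varepsilon$.

A *run* is the work of one planner on one task. At the start of a run, each entry $N$ makes a working copy $N_g=N$ for every guess. A guess is *exhausted* once $|N_g|=|N|+L$. The guess $g=(h,a,v)$ *objects* to the label $y$ for the item $(s,h,a)$ if

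$$v\ne y,\qquad g\text{ is not exhausted},\qquad\text{and}\qquad s\text{ is open for }N_g .$$

An entry objects if one of its guesses does. The sample size $m$ below is fixed in Section 3.

> **Algorithm 1: $\mathrm{Label}(s,h,a)$**
>
> 1. If $h=0$, return $0$. If the item was already labelled in this run, return that label.
> 2. If, for some $y\in\mathcal Y_h$, the entries objecting to $y$ carry at most a fraction $\theta$ of the pool's weight, **predict** such a $y$ and return it.
> 3. Otherwise **measure** the label. Draw $m$ samples $(R_j,s_j')$ at $(s,a)$ and set
> $$y=\mathrm{rd}_h\Big(\frac1m\sum_{j=1}^m\big[R_j+\gamma\max_{a'}\mathrm{Label}(s_j',h-1,a')\big]\Big).$$
> 4. In every entry, add $s$ to $N_g$ for each guess $g$ that objects to $y$. Return $y$.

**Proposition 1.** *A run makes at most $GL/\theta$ measurements, regardless of how many labels are requested.*

After a run, the planner may receive one *correction*, which names an item whose label $y$ was predicted. It then processes each existing entry, of weight $w$, as follows.

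1. For each exhausted guess $g$, it adds $N_g$ as a new entry of weight $w\theta/G$.
2. If the entry objected to $y$ when that prediction was made, its weight becomes $2w$.

A correction is *proper* if the named label is wrong and every label assigned earlier in the run is right. Corrections will come from other planners, so some may be improper.

**Proposition 2.** *Let $\Lambda=\ln(2G/\theta)$. If a planner receives $n_1$ proper and $n_0$ improper corrections, then*

$$n_1\le\frac{2KD\Lambda}{L}+\frac{n_0}{3\ell}.$$

The first term arises because a true hypothesis stops objecting only after it has ruled out $L$ further states, which can happen at most $D/L$ times per cluster. The second term is small because a correction barely increases the total weight.

## 3 Learning Model Features across Tasks

A planner with budget greater than $D$ needs no corrections, but it is expensive. Using it to supply the roughly $D$ corrections allowed for a planner with budget one would cost order $D^2$. For $D=S$ and $T\le S$, this is no better than solving every task separately.

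Instead, each planner is checked by one with twice its budget. Set

$$L_0=\Big\lceil\frac{12\ell KD\Lambda}{\delta T}\Big\rceil,\qquad
L_i=2^iL_0,\qquad
m=\Big\lceil\frac{8H^2}{\mu^2\tau^2}\ln\frac{4GL_\ell}{\rho\theta}\Big\rceil .$$

> **Algorithm 2: Transfer**
>
> Keep planners $0,\dots,\ell$ with budgets $L_0,\dots,L_\ell$ and separate pools. For each task:
>
> 1. Draw the offsets $u_1,\dots,u_H$, which all planners share.
> 2. Answer all queries with the labels of planner $0$.
> 3. For $i=0,\dots,\ell-1$:
>    - Toss a fair coin. On tails, end the task.
>    - Run planner $i+1$ on all items whose labels planner $i$ predicted.
>    - If the two planners disagree on any of these items, send planner $i$ a correction naming the one it predicted first.

Planner $i$ runs with probability $2^{-i}$, so all levels have the same bound on their expected cost. Its errors are found $2^i$ times less often than those of planner $0$, but it also needs $2^i$ times fewer corrections. The factor $1/(3\ell)$ in Proposition 2 keeps the errors of the checking planners from compounding over the levels.

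## 4 Limits of Transfer

**Theorem 2 (Lower Bound).** *Let $\mathcal C$ contain all subsets, and let $A=2$, $\gamma=1$, $\eta=0$, $\varepsilon<1/2$, $\delta\le1/8$, $T\ge1/\delta$ and $K,H\ge1+\log_2S$. Suppose an agent leaves at most $\delta T$ tasks unsolved in expectation on every task sequence. Then on some sequence of deterministic tasks it makes at least $(T+S/\delta)/512$ calls in expectation.*

The parameters $K$ and $H$ can be logarithmic in $S$ here. Theorem 1 is therefore optimal in $S$ and $T$ up to logarithmic factors. For deterministic tasks it is optimal in $\delta$ as well.

## 5 Discussion

The closest earlier result is due to Lee et al. (2023). For bandits whose contexts fall into a few unknown groups, they replace the product of the numbers of contexts and actions by their sum. Their setting has a single step, and every action can be tried in every context. In an MDP, a wrong merge can hide states from the agent and corrupt the values it measures at other states.

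Earlier analyses of transfer between MDPs use stronger information or more structure. Abel et al. (2018) build abstractions from solved sample tasks. Brunskill and Li (2013) assume a finite, well-separated set of MDPs. Cheng et al. (2022) and Agarwal et al. (2023) assume low-rank transitions, which a Model-Reduction does not imply. Lu et al. (2022) allow general feature classes, but their bound multiplies the eluder dimension by the number of tasks. Modi et al. (2020) show that selecting an abstraction cannot in general be done with a cost that is polynomial in the horizon and logarithmic in the number of candidates. I know of no earlier bound additive in $S$ and $T$ that assumes only a shared Model-Reduction.

Several ingredients come from earlier work:

- Algorithm 1 combines sparse sampling (Kearns et al., 2002) with learning that may abstain (Li et al., 2008).
- Asymmetric voting and randomly purchased feedback follow Helmbold et al. (2000) and Sayedi et al. (2010). Splitting a weighted hypothesis into copies follows Auer and Long (1999).
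- Ruling out many states with a few guesses is inspired by the container argument of Kleitman and Winston (1982).
- Randomly shifted rounding appears in Impagliazzo et al. (2022), and is applied to value functions by Mhammedi et al. (2024).

The new steps are the trade-off in Propositions 1 and 2 and the hierarchy of Section 3.

Three limitations remain. The pools can grow exponentially, so the algorithm does not run in polynomial time. For stochastic reduced models, I have not removed the simulator. Finally, the results concern partitions of the state space and do not cover general linear features.

## 6 Conclusion

Behavioural equivalence is by itself sufficient for transfer between tasks with different rewards and transitions. Up to factors that do not grow polynomially with the numbers of states or tasks, an agent can learn the equivalence for the cost of one task and then treat most tasks as though it had been given.

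## Appendix A: Proofs of Theoretical Results

Write $F_h(s)=\max_af(s,h,a)$. This function is constant on clusters and takes values in $[0,2h]$. For $s\in C$, Definition 1 and the assumption on $\eta$ therefore give

$$\Big|r(s,a)+\gamma\sum_{s'}p(s,a,s')F_{h-1}(s')-Z_h(C,a)\Big|\le\eta+2(H-1)\eta\le2H\eta\le\frac{\mu\tau}2.\tag{3}$$

**Lemma 1.** *Every item satisfies $|f(s,h,a)-Q_h(s,a)|\le\varepsilon$.*

*Proof.* Let $e_h$ be the largest error with $h$ steps to go. By (2) and (3), $e_h\le\tau+\mu\tau/2+e_{h-1}$, and $e_0=0$. Hence $e_h\le2h\tau\le\varepsilon$. ∎

*Proof of Proposition 1.* By induction on $h$, every label assigned to an item $(s,h,a)$ lies in $\mathcal Y_h$.

Consider a measurement with outcome $y$. Since step 2 did not apply, the entries objecting to $y$ carried more than a fraction $\theta$ of the weight. The recursive calls change only working copies of guesses with smaller $h$, so these entries still object in step 4.

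Each such objection enlarges one of the entry's $G$ working copies. Each copy grows at most $L$ times, so an entry objects to at most $GL$ measured labels. Weights are constant during a run. Averaging over entries according to their weights bounds the number of measurements by $GL/\theta$. ∎

Call a run *clean* if both of the following hold.

1. Every number $Z_h(C,a)/\tau+u_h$ has distance greater than $\mu$ from the integers.
2. In each measurement, $\frac1m\sum_j[R_j+\gamma F_{h-1}(s_j')]$ is within $\mu\tau/2$ of its expectation.

**Lemma 2.** *In each task, the probability that planner $i$ runs and its run is not clean is at most $2^{-i}\rho$. If a clean run assigns a wrong label, then its first wrong label is a predicted one.*

*Proof.* Condition on the past and on the current task. The number $Z_h(C,a)$ depends only on $u_1,\dots,u_{h-1}$. So condition 1 fails with probability at most $2\mu KAH=\rho/2$, independently of the coins in Algorithm 2.

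Given the offsets, $F_{h-1}$ is a fixed function. Conditionally on the history at the start of a measurement, the terms in condition 2 are independent and lie in $[0,2H]$. By Hoeffding's inequality, the measurement violates condition 2 with probability at most

$$2\exp\Big(-\frac{m\mu^2\tau^2}{8H^2}\Big)\le\frac{\rho\theta}{2GL_\ell}.$$

By Proposition 1 and a union bound, condition 2 fails with probability at most $\rho/2$, given that the run takes place. Planner $i$ runs with probability $2^{-i}$, which proves the first claim.

Now suppose that a label is measured in a clean run and all earlier labels are right. The average in step 3 then equals the one in condition 2. By (3), it is within $\mu\tau$ of $Z_h(C,a)$. By condition 1, the two numbers round to the same label, so the measured label is right. ∎

Every entry and working copy is built from $\emptyset$ by repeatedly adding an open state. By Definition 3, each has at most $D$ elements.

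**Lemma 3.** *Let $N$ be an entry disjoint from a cluster $C$. Let $s\in C$ and $g=(h,a,f(s,h,a))$. Suppose that all labels assigned so far in the run are right. Then $N_g$ is disjoint from $C$. Moreover, either $g$ is exhausted or the entry objects to every wrong label for $(s,h,a)$.*

*Proof.* A state $s'$ is added to $N_g$ only when the measured label of $(s',h,a)$ differs from $f(s,h,a)$. That label is right, and $f(\cdot,h,a)$ is constant on $C$, so $s'\notin C$. Thus $N_g\cap C=\emptyset$. Since $C\in\mathcal C$, the state $s$ is open for $N_g$. The last claim follows from the definition of an objection. ∎

*Proof of Proposition 2.* In any correction, the doubled entries carry at most a fraction $\theta$ of the weight. The new entries add at most another fraction $\theta$. The final total weight is therefore at most

$$(1+2\theta)^{n_0+n_1}\le e^{2\theta(n_0+n_1)}.\tag{4}$$

Fix a cluster $C$, and let $n_C$ count the proper corrections that name an item with its state in $C$. We track an entry that is disjoint from $C$, starting with $\emptyset$. At each of these $n_C$ corrections, apply Lemma 3 at the time of the named prediction. There are two cases.

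- The tracked entry objected. Its weight doubles, and we keep tracking it.
- Otherwise the guess $g$ was exhausted, and $N_g$ was disjoint from $C$. An exhausted working copy does not change again during the run. We switch to the new entry $N_g$, which multiplies the tracked weight by $\theta/G$ and enlarges the tracked set by $L$.

Other corrections neither remove the tracked entry nor reduce its weight. The second case occurs $b\le D/L$ times, so the final tracked weight is at least

$$2^{n_C-b}(\theta/G)^b\ge2^{n_C}e^{-D\Lambda/L}.$$

Comparing with (4) gives $n_C\ln2\le D\Lambda/L+2\theta(n_0+n_1)$. Summing over at most $K$ clusters yields

$$n_1(\ln2-2K\theta)\le\frac{KD\Lambda}{L}+2K\theta n_0 .$$

The claim follows because $2K\theta=1/(6\ell)$ and $\ln2-1/6>1/2$. ∎

*Proof of Theorem 1.* Every simulator call is made at a queried or previously sampled state, so Algorithm 2 obeys the protocol. Call a run *faulty* if it assigns a wrong label. Let $w_i$ be the expected number of faulty runs of planner $i$ over all tasks, and put $z_i=2^iw_i$. By Lemma 1, the expected number of unsolved tasks is at most $z_0$.

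*The last planner.* Planner $\ell$ is never corrected, so its only entry is $\emptyset$. Since $L_\ell>D$, no guess is ever exhausted. As long as all earlier labels are right, Lemma 3 shows that the whole pool objects to any wrong label. Its first wrong label therefore cannot be a predicted one. By Lemma 2, its clean runs are not faulty, and

$$z_\ell\le\rho T.\tag{5}$$

*The other planners.* Fix $i<\ell$. Call a run of planner $i$ *checked* if planner $i+1$ runs in the same task. The deciding coin is tossed after the run has ended, so the expected number of checked faulty runs is $w_i/2$.

Call a check *spoiled* if the run of planner $i$ is not clean or the run of planner $i+1$ is faulty. Let $\sigma_i$ be the number of spoiled checks. By Lemma 2,

$$\mathbb E\sigma_i\le2^{-i-1}\rho T+w_{i+1}.$$

Consider a check that is not spoiled. If the run of planner $i$ is not faulty, no correction is sent. If it is faulty, its first wrong label was predicted, by Lemma 2. The correction names exactly that label and is therefore proper.

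Hence planner $i$ receives at most $\sigma_i$ improper corrections, and it has at most $n_1+\sigma_i$ checked faulty runs. Proposition 2 gives

$$\frac{w_i}2\le\frac{2KD\Lambda}{2^iL_0}+\Big(1+\frac1{3\ell}\Big)\big(2^{-i-1}\rho T+w_{i+1}\big).$$

Multiplying by $2^{i+1}$,

$$z_i\le\frac{4KD\Lambda}{L_0}+\Big(1+\frac1{3\ell}\Big)(\rho T+z_{i+1}).$$

Unroll this recursion, using (5) and $(1+\frac1{3\ell})^\ell\le e^{1/3}<3/2$:

$$z_0\le\frac32\Big((\ell+1)\rho T+\frac{4\ell KD\Lambda}{L_0}\Big)\le3\ell\rho T+\frac{6\ell KD\Lambda}{L_0}\le\delta T .$$

*The number of calls.* By Proposition 1, the expected total is at most

$$T\sum_{i=0}^{\ell}2^{-i}\,\frac{GL_i}{\theta}\,m\le24K\ell^2Gm\Big(T+\frac{12\ell KD\Lambda}{\delta}\Big).\tag{6}$$

Substituting $G\le5AH^3/\varepsilon$ and $m=\tilde O(K^2A^2H^6/(\varepsilon^2\delta^2))$ gives (1).

*Deterministic tasks.* If $\eta=0$ and the tasks are deterministic, take $m=1$. When all earlier labels are right, the number rounded in step 3 equals $Z_h(C,a)$ exactly. The second claim of Lemma 2 then holds for every run, so the argument applies with all runs regarded as clean. Setting $m=1$ in (6) gives the second bound. ∎

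*Proof of Corollary 1.* With each pair $(s,h)$ that it encounters, the agent stores a sequence of $H-h$ actions after which $s$ was observed. It replaces a simulator call for the item $(s,h,a)$ by an episode that plays this sequence and then $a$.

The state reached before $a$ lies in the cluster $C$ of $s$. The resulting terms $R_j+\gamma F_{h-1}(s_j')$ are therefore independent, lie in $[0,2H]$, and have mean $Z_h(C,a)$. The proof of Theorem 1 uses no other property of the simulator.

The agent poses its own queries. It samples a start state, queries it with $h=H$, and fixes a greedy first action. It then plays that action in a new episode, queries the resulting state with $h=H-1$, and continues in this way. This takes $H$ further episodes per task.

Since $\eta=0$, each $Q_h(\cdot,a)$ is constant on clusters. In a solved task, each action of the output sequence is thus within $2\varepsilon$ of optimal at every state where it can be played. Summing over the $H$ steps proves the claim. ∎

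*Proof of Theorem 2.* It suffices to bound the expected cost under a distribution over task sequences.

*Dependence on $T$.* Use a single cluster and let every transition lead to one fixed state. In each task, an independent fair coin makes all rewards zero or all rewards one. Pose one query with $h=1$. An agent that answers without a call fails with probability at least $1/2$. It can therefore do so in at most $2\delta T\le T/4$ tasks in expectation, and it makes at least $3T/4$ calls.

*Dependence on $S$.* Put $b=\lfloor1/(8\delta)\rfloor$ and $n=\lfloor T/b\rfloor$. Then

$$b\ge\frac1{16\delta},\qquad 4\delta T\le n\le16\delta T.$$

If $S<2n$, then $S/\delta<32T$ and the previous bound suffices. Otherwise let $d\ge0$ be the largest integer with $n2^{d+1}\le S$, so that $n2^d>S/4$.

Place $n$ disjoint complete binary trees of depth $d$ and one sink in $\mathcal S$. In each tree, mark an independent, uniformly random path from the root to a leaf. For each $j\le d$, the marked nodes at depth $j$ form a cluster. All other states form one further cluster. There are $d+2\le K$ clusters.

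Divide the first $nb$ tasks into $n$ blocks of $b$ tasks. In block $i$, the transitions are as follows.

- At an internal node of tree $i$, the two actions lead to its two children. Its leaves lead to the sink.
- A marked node of another tree copies the transitions of the marked node of tree $i$ at the same depth.
- All remaining states lead to the sink.

Independently for each block, with probability $1/2$ all rewards are zero. Otherwise, in one uniformly chosen task of the block, marked leaves give reward one, and all other rewards are zero. Each task queries the root of tree $i$ with $h=H\ge d+1$. Leftover tasks reuse the last transitions with zero rewards. The partition is an exact Model-Reduction of every task.

During block $i$ the agent sees only tree $i$ and the sink, whose transitions do not depend on the marking. Condition on the agent's random bits and on its observations before the block. Consider its behaviour if the block has no reward, and let $q$ be the number of (task, leaf) pairs at which it then calls the simulator. Its conditional expected number of calls in the block is at least $q/2$.

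If this behaviour leaves a task unsolved, the expected number of unsolved tasks in the block is at least $1/2$. Otherwise all its answers are within $\varepsilon$ of zero. With probability $\frac12(1-q/(b2^d))$, the block has a rewarded pair outside these $q$ pairs. The agent then behaves identically and fails the rewarded task, in which some action at the root has value one. In both cases,

$$\mathbb E[\text{unsolved tasks in the block}]\ge\frac12-\frac{\mathbb E[\text{calls in the block}]}{b2^d}.$$

Summing over blocks and using $\delta T\le n/4$ gives

$$\mathbb E[\text{calls}]\ge\frac{nb2^d}{4}\ge\frac{S}{256\,\delta}.$$

The larger of this bound and $3T/4$ is at least $(T+S/\delta)/512$. ∎
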